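# DIFFERENTIALLY PRIVATE SPARSE INVERSE COVARIANCE ESTIMATION: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the guarantees of Wang, Huai and Xu for private sparse inverse covariance estimation. Their main privacy theorem, on adding a Wishart matrix to the estimator, is false as stated. We show that it becomes true, with the same parameters and the same error bound, if a second independent Wishart matrix is subtracted. The proof uses one first-order inequality and one translation of variables. The same tools give all of their error bounds for covariance perturbation. Each of their other privacy claims is either proved, or refuted and repaired.

***Index Terms***: differential privacy, graphical lasso, Wishart mechanism

## 1. INTRODUCTION

The zeros of a Gaussian inverse covariance matrix record which pairs of variables are conditionally independent. When the samples describe people, one wants to estimate this matrix without exposing any single sample. Wang, Huai and Xu [16] studied the following version of this task under differential privacy [6].

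**Definition 1.** A dataset consists of $x_1,\dots,x_n\in\mathbb R^d$ with $\|x_i\|_2\le1$. Put $S=\frac1n\sum_i x_ix_i^T$ and fix $\rho>0$. The goal is to approximate privately, in Frobenius norm, the solution $\Theta^*$ of

$$\min_{\Theta\succ0}\ \{-\log\det\Theta+h_S(\Theta)\},\qquad h_S(\Theta)=\langle S,\Theta\rangle+\rho\|\Theta\|_1, \tag{1}$$

where $\|\Theta\|_1=\sum_{i,j}|\Theta_{ij}|$.

We take the main theorem of [16] to be its Theorem 1, the only theorem proved there in detail, together with the error bound in its Theorem 2. These assert that $\Theta^*$ plus a certain Wishart matrix is $\epsilon$-differentially private and, with probability $1-\gamma$, has error $O(d^4\log(d/\gamma)/(n\epsilon\rho^2))$.

**The privacy assertion is false, so it cannot be proved as printed** (Section 6). We prove it for a modified algorithm, keeping every advertised guarantee: pure privacy for all $\epsilon>0$, a positive definite output, and the error bound. We also treat the other four theorems, using the numbering of [16].

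| Theorem | Perturbation | Printed error bound | Printed privacy claim |
|---|---|---|---|
| 1, 2 | Output, Wishart | Proved | False; repaired at the same rate |
| 3 | Covariance, Wishart, $\delta=0$ | Proved | False; repaired at the same rate |
| 4 | Covariance, Laplace | Proved | Proved |
| 5 | Covariance, Wishart, $\delta>0$ | Proved | Proved |
| 6 | Covariance, Gaussian | Proved | False; repaired, at the same rate if $\epsilon=O(\log\frac1\delta)$ |

## 2. RELATED WORKS

The sensitivity proof in [16] uses a proximal fixed-point equation, nonexpansiveness of the proximal map, a contraction lemma from [9], a choice of step size, and imported eigenvalue bounds (see [13]). Chen, Xu and Zähle [3, Theorem 4.2] obtain a Lipschitz bound by smoothing the penalty and applying an implicit function theorem. Lemma 1 below gets both the sensitivity and the eigenvalue bound from a single inequality, without Hessians or subgradients. Its ingredients are not new. Comparing two optimality conditions is the standard stability argument [1, 2], and the matrix $M$ in our proof is used for another log-determinant program by Eliáš et al. [8, Section 4.1].

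Wishart noise was proposed for pure privacy in [11, 12]. Its failure is not our discovery: we recall that the authors of [11] retracted their claim. The Euclidean-norm noise of [2] is a valid substitute that would recover the $d^4$ rate of Theorem 2, but it gives $d^2$ instead of $d^{3/2}$ in Theorem 3. The closest work achieving $d^{3/2}$ by additive noise is that of d'Orsi and Novikov [4], continued in [5]. It uses the $K$-norm mechanism [10] for the nuclear norm and analyzes the joint law of the singular values. Our Lemmas 2 and 3 reach this rate with a translation and a scalar $\chi^2$ bound.

Our noise imitates the classical description of a Laplace variable as a difference of two exponentials. We know of no earlier use of a difference of Wishart matrices for privacy.

For approximate privacy, the Gaussian mechanism for covariances is analyzed in [7], and the Wishart mechanism is due to Sheffet [15], who also argues through $\chi^2$ tails. Theorem 4.1 of [15] has the constant 28 where [16] quotes 14, so we prove the version with 14 directly.

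## 3. PRELIMINARIES

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Throughout, $\gamma\in(0,1)$ is a failure probability. Constants in $O(\cdot)$ are absolute, and logarithms inside $O(\cdot)$ are read as at least 1.

Splitting the spectrum of a symmetric matrix by sign gives $A=A_+-A_-$, with $A_\pm\succeq0$, $A_+A_-=0$ and $\|A\|_*=\operatorname{tr}A_++\operatorname{tr}A_-$. For every $B\succeq0$,

$$\|A_+-B\|_F\le\|A-B\|_F, \tag{2}$$

because the squares differ by $\|A_-\|_F^2+2\langle A_-,B\rangle\ge0$.

**Definition 2** ([6]). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$ for every event $E$ and all datasets $D,D'$ that differ in one record. The case $\delta=0$ is called $\epsilon$-differential privacy.

Applying a fixed measurable map to the output preserves privacy. As in [16], neighboring datasets satisfy $S-S'=(uu^T-vv^T)/n$ with $\|u\|_2,\|v\|_2\le1$. Hence

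$$\|S-S'\|_F\le\frac{\sqrt2}{n},\qquad \|S-S'\|_*\le\frac2n,\qquad \|S-S'\|_1\le\frac{2d}n. \tag{3}$$

**Definition 3.** For real $m>d-1$ and $c>0$, the Wishart law $\mathcal W_d(m,cI)$ has density on the symmetric matrices proportional to

$$(\det W)^{(m-d-1)/2}\,e^{-\operatorname{tr}W/(2c)}\,\mathbf 1[W\succ0].$$

This law is invariant under orthogonal conjugation. We use *Bartlett's decomposition* [14]: if $W\sim\mathcal W_d(m,I)$ has Cholesky factorization $W=LL^T$, then the entries of the lower triangular matrix $L$ are independent, with $L_{ii}^2\sim\chi^2_{m-i+1}$ and $L_{ij}\sim\mathcal N(0,1)$ for $i>j$. This holds for real $m$, since the Jacobian $2^d\prod_iL_{ii}^{d-i+1}$ turns the density into a multiple of $e^{-\|L\|_F^2/2}\prod_iL_{ii}^{m-i}$.

The next three lemmas supply sensitivity, privacy and accuracy, in that order.

**Lemma 1 (Stability).**

(a) If $X$ and $Y$ solve (1) for symmetric inputs $S$ and $T$, then $\|Y-X\|_F\le\|X\|_2\|Y\|_2\|S-T\|_F$. In particular, solutions are unique.

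(b) If $S\succeq0$, the solution $X$ exists and $\operatorname{tr}X\le d/\rho$.

*Proof.* Let $Z$ be symmetric and $X_t=X+t(Z-X)$. For small $t>0$, optimality of $X$ and convexity of $h_S$ give

$$\log\det X_t-\log\det X\le h_S(X_t)-h_S(X)\le t\,(h_S(Z)-h_S(X)).$$

Dividing by $t$ and letting $t\to0$,

$$\langle X^{-1},Z-X\rangle\le h_S(Z)-h_S(X). \tag{4}$$

(a) Put $\Delta=Y-X$ and $M=X^{-1/2}\Delta Y^{-1/2}$. Take $Z=Y$ in (4), and add the same inequality with $(X,S)$ and $(Y,T)$ exchanged. The penalties cancel. Since $X^{-1}-Y^{-1}=X^{-1}\Delta Y^{-1}$, we get

$$\|M\|_F^2=\langle X^{-1}-Y^{-1},\Delta\rangle\le\langle S-T,\Delta\rangle. \tag{5}$$

Therefore $\|\Delta\|_F^2\le\|X\|_2\|Y\|_2\|M\|_F^2\le\|X\|_2\|Y\|_2\|S-T\|_F\|\Delta\|_F$.

(b) Here $h_S(\Theta)\ge\rho\operatorname{tr}\Theta$ for $\Theta\succ0$. So the objective is at least $\sum_i(\rho\lambda_i-\log\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $\Theta$. Its sublevel sets are thus compact, and a minimizer $X$ exists. Taking $Z=0$ in (4) gives $\rho\operatorname{tr}X\le h_S(X)\le d$. ∎

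**Lemma 2 (Two-sided Wishart noise).** Let $W_1,W_2\sim\mathcal W_d(d+1,cI)$ be independent. For all symmetric $A,B$ and every event $E$,

$$\Pr[A+W_1-W_2\in E]\le e^{\|A-B\|_*/(2c)}\,\Pr[B+W_1-W_2\in E].$$

*Proof.* For $m=d+1$ the density is $p(W)\propto e^{-\operatorname{tr}W/(2c)}\mathbf 1[W\succ0]$. Let $P=(A-B)_+$ and $Q=(A-B)_-$. Adding $P$ or $Q$ preserves positive definiteness, so for all symmetric $W_1,W_2$,

$$p(W_1)\,p(W_2)\le e^{\|A-B\|_*/(2c)}\,p(W_1+P)\,p(W_2+Q).$$

Integrate this over the pairs for which the matrix

$$A+W_1-W_2=B+(W_1+P)-(W_2+Q)$$

lies in $E$, and translate the variables on the right by $(P,Q)$. ∎

**Lemma 3 (Size of the noise).** If $W\sim\mathcal W_d(m,cI)$, then with probability at least $1-\gamma$,

$$\|W\|_F\le4c\sqrt d\,\big(m+\ln(d/\gamma)\big).$$

*Proof.* Scale to $c=1$. The first column of $W=LL^T$ is $L_{11}Le_1$, so its norm is at most $\|Le_1\|_2^2\sim\chi^2_{m+d-1}$. We have $\mathbb E\exp(\chi^2_{m+d-1}/4)=2^{(m+d-1)/2}\le e^m$. By Markov's inequality, the column norm exceeds $4(m+\ln(d/\gamma))$ with probability at most $\gamma/d$. All $d$ column norms have the same law, and a union bound finishes the proof. ∎

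## 4. OUTPUT PERTURBATION METHOD

The algorithm of [16] returns $\Theta^*+W_1$, with $W_1$ as below. We subtract an independent copy and then restore positive definiteness.

> **Algorithm 1** Output Perturbation
>
> **Input:** a dataset and parameters $\rho,\epsilon>0$.
>
> 1. Solve (1) to obtain $\Theta^*$.
> 2. Draw independent $W_1,W_2\sim\mathcal W_d(d+1,cI)$, where $c=d^{5/2}/(n\epsilon\rho^2)$.
> 3. Return $\tilde\Theta=(\Theta^*+W_1-W_2)_++cI$.

**Theorem 1 (Privacy).** Algorithm 1 has positive definite output and is $\epsilon$-differentially private for every $\epsilon>0$.

*Proof.* Clearly $\tilde\Theta\succeq cI$. Let $X,Y$ solve (1) for neighboring datasets. By Lemma 1 and (3),

$$\|X-Y\|_*\le\sqrt d\,\|X-Y\|_F\le\sqrt d\cdot\frac{d^2}{\rho^2}\cdot\frac2n=2c\epsilon.$$

By Lemma 2, $\Theta^*+W_1-W_2$ is $\epsilon$-differentially private. The output is a fixed function of this matrix. ∎

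**Theorem 2 (Error).** With probability at least $1-\gamma$,

$$\|\tilde\Theta-\Theta^*\|_F=O\!\left(\frac{d^3\,(d+\log(1/\gamma))}{n\epsilon\rho^2}\right)\le O\!\left(\frac{d^4\log(d/\gamma)}{n\epsilon\rho^2}\right).$$

The same bound holds for the original output $\Theta^*+W_1$.

*Proof.* Using (2), both errors are at most $\|W_1\|_F+\|W_2\|_F+c\sqrt d$. Apply Lemma 3 to each $W_i$ with failure probability $\gamma/2$. ∎

This completes the proof of the corrected main theorem.

**Remark 1.** A factor $\sqrt d$ can be saved. For neighboring datasets $\|S-S'\|_2\le1/n$, so (5) gives $\|M\|_F^2\le\|\Delta\|_*/n$. By Lemma 1(b),

$$\|\Delta\|_*\le\|X^{1/2}M\|_F\,\|Y^{1/2}\|_F\le(d/\rho)\|M\|_F.$$

Together these give $\|\Delta\|_*\le d^2/(n\rho^2)$. Thus $c=d^2/(2n\epsilon\rho^2)$ already ensures privacy, and the leading power $d^4$ becomes $d^{7/2}$.

Output perturbation pays for the worst-case value $d/\rho$ of $\|\Theta^*\|_2$ on every dataset. Perturbing $S$ instead leads to bounds in terms of the actual solutions.

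## 5. COVARIANCE PERTURBATION METHODS

> **Algorithm 2** Covariance Perturbation
>
> **Input:** a dataset, $\rho>0$, and a law $\mathcal P$ on symmetric matrices.
>
> 1. Draw $N\sim\mathcal P$ and set $\tilde S=S+N$.
> 2. Return the solution $\hat\Theta$ of (1) for $\tilde S$. If there is none, use $\tilde S_+$ instead.

This agrees with the algorithm of [16] whenever that algorithm is defined. Some fallback is needed, since (1) is unbounded below when, for example, $\tilde S_{11}\le-\rho$.

Step 2 is a fixed map of $\tilde S$, so it suffices to prove privacy of $\tilde S$. (The map is measurable: the set of input–solution pairs is closed relative to $\{\Theta\succ0\}$, hence $\sigma$-compact.) For accuracy, Lemma 1(a) and (2) give, for every $N$,

$$\|\hat\Theta-\Theta^*\|_F\le K\|N\|_F,\qquad K:=\|\Theta^*\|_2\|\hat\Theta\|_2. \tag{6}$$

The factor $K$ is at most the factor $\max\{\|\Theta^*\|_2^2,\|\hat\Theta\|_2^2\}$ used in [16]. We begin with pure privacy.

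**Theorem 3.** Let $\epsilon>0$ and $N=W_1-W_2$, with independent $W_i\sim\mathcal W_d(d+1,\frac3{2n\epsilon}I)$. Then Algorithm 2 is $\epsilon$-differentially private, and with probability at least $1-\gamma$,

$$\|\hat\Theta-\Theta^*\|_F=O\!\left(\frac{K\sqrt d\,(d+\log(1/\gamma))}{n\epsilon}\right)\le O\!\left(\frac{Kd^{3/2}\log(d/\gamma)}{n\epsilon}\right).$$

The error bound also holds for the original choice $N=W_1$.

*Proof.* Privacy follows from Lemma 2 and $\|S-S'\|_*\le2/n$. The error bound follows from (6) and Lemma 3. ∎

For entrywise noise, suppose the $r=d(d+1)/2$ entries of $N$ on and above the diagonal are i.i.d., with second moment $\sigma^2$ and fourth moment at most $6\sigma^4$. Centered Laplace and Gaussian entries both qualify. The sum of their squares has mean $r\sigma^2$ and variance at most $5r\sigma^4$. By Chebyshev's inequality it exceeds $11r\sigma^2$ with probability at most $1/(20r)$. Since $\|N\|_F^2$ is at most twice this sum,

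$$\Pr\big[\|N\|_F\le5d\sigma\big]\ge1-\frac1{10d^2}. \tag{7}$$

We use this as the meaning of "with high probability", which [16] leaves unquantified.

**Theorem 4.** Let $\epsilon>0$, and let the entries of $N$ on and above the diagonal be independent centered Laplace variables of scale $b=2d/(n\epsilon)$. Then Algorithm 2 is $\epsilon$-differentially private, and with high probability $\|\hat\Theta-\Theta^*\|_F=O(Kd^2/(n\epsilon))$.

*Proof.* By (3), the densities of $S+N$ and $S'+N$ have ratio at most $e^{\|S-S'\|_1/b}\le e^\epsilon$. For the error, use (6) and (7) with $\sigma=\sqrt2\,b$. ∎

We turn to approximate privacy, where a single Wishart matrix does suffice.

**Theorem 5.** Let $\epsilon\in(0,1)$, $\delta\in(0,1/e)$ and $N\sim\mathcal W_d(m,\frac1nI)$, with $m=d+14\epsilon^{-2}\ln(4/\delta)$. Then Algorithm 2 is $(\epsilon,\delta)$-differentially private, and with probability at least $1-\gamma$,

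$$\|\hat\Theta-\Theta^*\|_F\le\frac{4K\sqrt d\,(m+\ln(d/\gamma))}{n}=O\!\left(\frac{Kd^{3/2}\log(1/\delta)\log(1/\gamma)}{n\epsilon^2}\right).$$

*Proof.* The error bound follows from (6) and Lemma 3.

Call two random variables *close* if they satisfy the inequality of Definition 2 in both directions with parameters $(\epsilon/2,\delta/4)$. Let $W=nN$. It suffices to show that $W$ and $W+vv^T$ are close whenever $\|v\|_2\le1$. Indeed, passing from $W+uu^T$ to $W+vv^T$ through $W$ then gives parameters $\epsilon$ and $(1+e^{\epsilon/2})\delta/4\le\delta$.

By orthogonal invariance, take $v=\sqrt s\,e_d$ with $0\le s\le1$. Adding $vv^T$ to $W=LL^T$ replaces $\xi=L_{dd}^2$ by $\xi+s$. The other entries of $L$ are unchanged and independent of $\xi$. So it suffices to show that $\xi$ and $\xi+s$ are close, where $\xi\sim\chi^2_k$ and $k=m-d+1$.

The density $f$ of $\xi$ satisfies

$$|(\ln f)'(x)|=\frac12\left|\frac{k-2}{x}-1\right|\le\frac\epsilon2\qquad\text{for }x\in\left[\frac{k-2}{1+\epsilon},\frac{k-2}{1-\epsilon}\right].$$

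Because $\epsilon<1$ and $k\epsilon^2\ge3$, this interval contains every point within distance 1 of $J=[k/(1+\epsilon),\,k(1+\epsilon)]$. Hence $f(x)\le e^{\epsilon/2}f(x\pm s)$ for $x\in J$. Integrating gives closeness, provided that $\Pr[\xi\notin J]\le\delta/4$.

Chernoff's bound for the tail of $\xi$ beyond $tk$ is $e^{-k(t-1-\ln t)/2}$. For both $t=1+\epsilon$ and $t=1/(1+\epsilon)$,

$$t-1-\ln t\ \ge\int_0^\epsilon\frac{x\,dx}{(1+x)^2}\ \ge\ \epsilon^2\int_0^1\frac{y\,dy}{(1+y)^2}=\Big(\ln2-\frac12\Big)\epsilon^2\ \ge\ \frac4{21}\epsilon^2.$$

Since $k\epsilon^2\ge14\ln(4/\delta)$, each tail is at most $(\delta/4)^{4/3}\le\delta/8$. ∎

**Theorem 6.** Let $\epsilon>0$ and $\delta\in(0,1)$, and let the entries of $N$ on and above the diagonal be independent $\mathcal N(0,\sigma^2)$.

(a) With high probability, $\|\hat\Theta-\Theta^*\|_F\le5Kd\sigma$. For the value $\sigma=\sqrt{2\ln(1.25/\delta)}/(n\epsilon)$ of [16], this is $O(Kd\sqrt{\log(1/\delta)}/(n\epsilon))$.

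(b) For $\sigma=\sqrt{4\ln(1/\delta)+2\epsilon}/(n\epsilon)$, Algorithm 2 is $(\epsilon,\delta)$-differentially private.

*Proof.* Part (a) follows from (6) and (7).

Part (b) is the standard Gaussian calculation. Let $\mu\sigma$ be the Euclidean distance between the upper triangles of $S$ and $S'$; we may assume $\mu>0$. By (3), $\mu^2\le\epsilon^2/(2\ln(1/\delta)+\epsilon)\le\epsilon$. Under the first dataset, the log-likelihood ratio has law $\mathcal N(\mu^2/2,\mu^2)$. It therefore exceeds $\epsilon$ with probability at most

$$e^{-(\epsilon/\mu-\mu/2)^2/2}\le e^{\epsilon/2-\epsilon^2/(2\mu^2)}\le\delta.$$

Outside this event the density ratio is at most $e^\epsilon$. ∎

**Remark 2.** The variance in (b) gives the error rate printed in [16] when $\epsilon=O(\log(1/\delta))$, and in particular for all $\epsilon\le1$. For larger $\epsilon$ we obtain only $O(Kd/(n\sqrt\epsilon))$.

## 6. COUNTEREXAMPLES

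We now show that the three privacy claims we modified are false as printed. Let $D$ consist of $n$ zero vectors, and let $D'$ replace one of them by $e_1$. Then $S=0$ and $S'=e_1e_1^T/n$.

**Theorem 1 of [16].** For diagonal $S\succeq0$, deleting the off-diagonal entries of $\Theta$ does not increase the objective in (1), by Hadamard's inequality $\det\Theta\le\prod_i\Theta_{ii}$. So the solution is $(S+\rho I)^{-1}$. Its $(1,1)$ entry is $1/\rho$ for $D$ and $1/(\rho+1/n)$ for $D'$. Since $(W_1)_{11}\sim c\chi^2_{d+1}$, the event

$$(\Theta^*+W_1)_{11}<1/\rho$$

has probability zero under $D$ and positive probability under $D'$. The claim thus fails for all $d,n,\rho,\epsilon$. The density ratio computed in [16] omits the factor $\mathbf 1[W\succ0]$. In Lemma 2 this factor causes no trouble, because both translations point into the positive semidefinite cone.

**Theorem 3 of [16].** Differentiating the objective in the positive entry $\Theta_{11}$ gives $(\hat\Theta^{-1})_{11}=\tilde S_{11}+\rho$. The output therefore reveals $\tilde S_{11}$. With $N=W_1$, the event $\tilde S_{11}<1/n$ has positive probability under $D$ and probability zero under $D'$.

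**Theorem 6 of [16].** Take $d=1$, $\delta=1/4$ and the printed $\sigma$. The event $\hat\Theta\le1/(\rho+1/n)$ is the event $\tilde S\ge1/n$. It has probability $1/2$ under $D'$ and at most $e^{-\epsilon^2/(4\ln5)}$ under $D$. Privacy would require

$$\tfrac12\le e^{\epsilon-\epsilon^2/(4\ln5)}+\tfrac14,$$

which fails for $\epsilon\ge8$.
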